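\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Neural collapse with adaptive moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixon, Parshall and Pi used the unconstrained features model to explain neural collapse under gradient descent, and they asked what happens under Adam.
We answer this question for wide features and small initialization: Adam assigns each class a random binary codeword, whose length is an explicit function of the class size and the sampling rate.
Consequently, full-batch Adam approximately produces a regular simplex even when the classes are imbalanced, which gradient flow does not.
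This survives minibatching when a typical batch contains many examples from every class.
\end{abstract}

\section{Introduction}

Consider a classification problem with $n$ training examples and $C\geq2$ classes, where example $i$ has label $c_i$ and class $c$ has $n_c\geq1$ members.
A neural network sends example $i$ to a feature vector $h_i\in\mathbb{R}^p$ and then applies a classifier $z\mapsto\arg\max(Wz+b)$.
For classes of equal size, Papyan, Han and Donoho~\cite{PHD} found that prolonged training leads to four properties, known together as \textbf{neural collapse}:

\medskip\noindent
\textbf{(NC1)} All examples in class $c$ have the same feature vector $\mu_c$.

\medskip\noindent
\textbf{(NC2)} The points $\mu_1,\ldots,\mu_C$ are the vertices of a regular simplex.

\medskip\noindent
\textbf{(NC3)} $W^\top$ is a positive multiple of the matrix $M$ with columns $\mu_c-\frac1C\sum_k\mu_k$.

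\medskip\noindent
\textbf{(NC4)} The classifier returns the class whose $\mu_c$ is nearest to its input.

\medskip

Mixon, Parshall and Pi~\cite{MPP} proposed to study this phenomenon by treating the $h_i$ as free variables.
For unregularized square loss, they found an invariant subspace in which gradient flow generically converges to neural collapse.
Later work treated regularized landscapes~\cite{Zhou}, dynamics with an optimal classifier~\cite{HPD}, and gradient flow for cross-entropy~\cite{Ji,GKT}.
These results rely on balanced classes.
Under imbalance, the optimal simplex is distorted~\cite{TKVB}, and rare classes can even merge~\cite{FHLS}.

One of the closing questions in~\cite{MPP} is what emerges when gradient descent is replaced by Adam~\cite{KB}.
Adam is not rotation equivariant, and it does not conserve the quantity $W^\top W-HH^\top$ that underlies most analyses of gradient flow.
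The closest work we know of is by Zhao, Cheng, Masarczyk and Lucchi~\cite{ZCML}.
Their experiments show that the optimizer matters, and they analyze the row sum of $W$ under sign descent with weight decay, but with the features frozen at a simplex.
Sabanayagam and Lucey~\cite{SL} study Adam for matrix factorization under a quasi-steady approximation in a diagonal model.
General results on implicit bias~\cite{XL,GV} lead to stationary points of $\ell_\infty$ problems without saying which one is reached.

Several ideas that we use come from the literature on Adam.
Its small-step limits are studied in~\cite{BB,MWE}, and Balles and Hennig~\cite{BH} view its update as a sign damped by the relative variance of the gradient.
Kunstner et al.~\cite{Kunstner} showed that sign-like methods, unlike gradient descent, reduce the loss on rare and frequent classes at similar rates.

This paper determines the geometry that Adam selects when the features, classifier and bias are trained together without regularization.
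Section~2 describes this geometry, which we call \textit{binary collapse}.
Section~3 proves that the iterates of full-batch Adam reach it up to an error of optimal order $p^{-1/2}$ (Theorem~\ref{thm.full}).
Section~4 proves the corresponding result for minibatches in continuous time (Theorem~\ref{thm.mini}).
Section~5 discusses the limits of these results.

\section{Adaptive moments and binary collapse}

Let $H\in\mathbb{R}^{p\times n}$ have columns $h_i$, let $W\in\mathbb{R}^{C\times p}$ have rows $w_c^\top$, and let $Y\in\mathbb{R}^{C\times n}$ have columns $e_{c_i}$.
The empirical risk of $Z=(H,W,b)$ is
\[
R(Z):=\sum_{i}\ell_i(Z),
\qquad
\ell_i(Z):=\tfrac12\|E_i\|_2^2,
\qquad
E:=Y-WH-b1_n^\top,
\]
where $E_i$ is the $i$th column of $E$.
Give each class a sampling rate $q_c\in(0,1]$ and a weight $\omega_c>0$.
A class parameter indexed by an example refers to the class of that example.
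At step $k$, we draw independent Bernoulli variables $\chi_i$ of mean $q_i$ and form
\[
g_k:=\sum_i\chi_i\,\frac{\omega_i}{q_i}\,\nabla\ell_i(Z_{k-1}).
\]
\textit{Full batch} means $q_c=\omega_c=1$ for every $c$.
Starting from $m_0=v_0=0$, Adam performs the entrywise updates
\begin{gather*}
m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,
\qquad
v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\\
\hat m_k=\frac{m_k}{1-\beta_1^k},
\qquad
\hat v_k=\frac{v_k}{1-\beta_2^k},
\qquad
d_k=\frac{\hat m_k}{\sqrt{\hat v_k}+\varepsilon},
\qquad
Z_k=Z_{k-1}-\eta d_k,
\end{gather*}
where $0\leq\beta_1\leq\beta_2<1$ and $\eta,\varepsilon\in(0,1)$.
As in~\cite{MPP}, we start near the origin with zero bias:
\[
Z_0=(\rho\tilde H,\rho\tilde W,0),
\]
where $(\tilde H,\tilde W)$ is fixed and $\rho>0$ is small.
We always take $\varepsilon$ much smaller than $\rho$, in keeping with the default $\varepsilon=10^{-8}$.

Define the \textbf{effective size} of class $c$ by
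\begin{equation}
\label{eq.size}
N_c:=\frac{n_c}{1+q_c(n_c-1)}.
\end{equation}
Given a \textit{code} $S\in\{\pm1\}^{C\times p}$ with rows $s_c^\top$, the corresponding point $Z_S$ of \textbf{binary collapse} is defined by
\begin{align}
\tag{BC1} w_c&=N_c^{1/4}\,\frac{s_c}{\sqrt p},\\
\tag{BC2} h_i&=\frac{1}{\sqrt{N_{c_i}}}\,w_{c_i},\\
\tag{BC3} b&=0.
\end{align}
For comparison, the strong neural collapse of~\cite{MPP}, with $N$ examples per class, consists of $WW^\top=\sqrt N\,\Pi$, $h_i=w_{c_i}/\sqrt N$ and $b=\frac1C1_C$, where $\Pi:=I_C-\frac1C1_C1_C^\top$.
We measure errors entrywise by
\[
\dist(Z,Z^*):=\max\big\{\sqrt p\,\|H-H^*\|_{\max},\ \sqrt p\,\|W-W^*\|_{\max},\ \|b-b^*\|_{\max}\big\},
\]
which dominates the Euclidean error in each $h_i$ and $w_c$.
For fixed $C$, a uniformly random code satisfies $\frac1pSS^\top=I_C+O(p^{-1/2})$ in probability.
The identities in the next lemma then hold up to an error of that order.

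\begin{lemma}
\label{lem.geometry}
Suppose $SS^\top=pI_C$.
\begin{itemize}
\item[(a)] $Z_S$ has zero risk and satisfies (NC1).
\item[(b)] For $C\geq3$, it satisfies (NC2) if and only if the $N_c$ are equal.
\item[(c)] If the $N_c$ are equal, then (NC4) holds, and (NC3) holds with $\Pi W$ in place of $W$.
The angle between $W^\top$ and $M$ is $\arcsin(1/\sqrt C)$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $w_c^\top h_i=Y_{ci}$, which gives (a).
The class means are orthogonal, so $\|\mu_c-\mu_k\|_2^2=N_c^{-1/2}+N_k^{-1/2}$ for $c\neq k$, which gives (b).
In (c), the $\mu_c$ have equal norms and are a common multiple of the $w_c$.
This implies (NC4) and $M\propto W^\top\Pi$.
Finally, $\|\Pi W\|_F^2=(1-\frac1C)\|W\|_F^2$.
\end{proof}

Replacing $W$ by $\Pi W$ does not change any prediction, so the real issue is whether the effective sizes agree.
Formula~\eqref{eq.size} has the following consequences.
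\begin{itemize}
\item In full batch, $N_c=1$ whatever the class sizes.
\item With a common rate $q$, we have $1-\frac{1}{qn_c}\leq qN_c\leq1$.
Hence the simplex is nearly regular once each class appears many times in a typical batch.
If instead $qn_c\ll1$, then $N_c\approx n_c$.
\item The weights $\omega_c$ have no effect.
\item Class-balanced sampling, $q_c=m/n_c$, gives $\frac{n_c}{m+1}\leq N_c\leq\frac{n_c}{m}$.
This common remedy for imbalance therefore brings the distortion back.
\end{itemize}

Gradient flow, on the other hand, feels the class sizes at every width.
This is a routine consequence of its conservation law~\cite{DHL}, and we record it for contrast.

\begin{lemma}
Let $C\geq3$.
Suppose gradient flow for $R$ converges from $Z_0$ to a point $Z^\rho$ of zero risk.
Then an accumulation point of $Z^\rho$ as $\rho\to0$ satisfies (NC2) only if the $n_c$ are equal.
\end{lemma}

\begin{proof}
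Put $\pi:=\frac1nY1_n$ and $\mu:=\frac1nH1_n$.
The quantity $n\|\mu\|_2^2+\|b-\pi\|_2^2$ has derivative $-2n\|W\mu+b-\pi\|_2^2\leq0$, and it tends to zero along the trajectory with $\rho=0$.
By continuity, every accumulation point has $b=\pi$.
Since $W^\top W-HH^\top$ is conserved, it also has $W^\top W=HH^\top$, and so
\[
(WW^\top)^2=(WH)(WH)^\top=n(\diag(\pi)-\pi\pi^\top).
\]
The features lie in the row space of $W$, so $\|\mu_c-\mu_k\|_2^2=(e_c-e_k)^\top(WW^\top)^+(e_c-e_k)$.
These distances agree only if $WW^\top\propto\Pi$.
Then $\pi_c\pi_k$ is constant over $c\neq k$, and so $\pi$ is constant.
\end{proof}

\section{The effect of adaptive moments}

Near the origin we have $E\approx Y$, and so the entry $W_{cj}$ interacts only with the entries $H_{ji}$ for which $c_i=c$.
Our first lemma solves this small system.
Put
\[
\nu_c:=\frac{1-q_c}{q_c},
\qquad
\alpha_c:=\Big(1+\frac{\nu_c}{n_c}\Big)^{-1/2},
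\qquad
\lambda_c:=\sqrt{q_c},
\]
and note that $\alpha_c/\lambda_c=\sqrt{N_c}$.

\begin{lemma}
\label{lem.start}
Consider Lipschitz curves $(w,h)\colon[0,\infty)\to\mathbb{R}\times\mathbb{R}^{n_c}$ that satisfy
\[
h_i'=\lambda_c\sign w\quad\text{where }w\neq0,
\qquad
w'=\frac{\bar h}{\sqrt{\bar h^2+\nu_cn_c^{-2}\|h\|_2^2}}\quad\text{where }\bar h\neq0,
\]
with $\bar h$ the mean of the $h_i$.
For almost every initial condition, there is exactly one such curve, and
\[
w(t)/t\to\alpha_cs,
\qquad
h_i(t)/t\to\lambda_cs
\]
for some $s\in\{\pm1\}$ that is an odd function of the initial condition.
If $q_c=1$, then $s=\sign(w(0)+\bar h(0))$.
\end{lemma}

\begin{proof}
While $w\neq0$, the empirical variance $\sigma^2$ of the $h_i$ is constant.
With $\xi^2:=\nu_c\sigma^2/(n_c+\nu_c)$ and $\xi\geq0$, the second equation reads $w'=\alpha_c\bar h/\sqrt{\bar h^2+\xi^2}$.
Put
\[
u:=\lambda_cw+\alpha_c\sign(\bar h)\Big(\sqrt{\bar h^2+\xi^2}-\xi\Big).
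\]
For almost every initial condition, $w$, $\bar h$ and $u$ are nonzero.
Let $s:=\sign u(0)$.

While $w$ and $\bar h$ have opposite signs, $u'=\lambda_c|w'|(\sign\bar h+\sign w)=0$, and $|\bar h|$ decreases at rate $\lambda_c$.
Thus one of them vanishes in finite time.
Since $u\neq0$, the other has sign $s$ at that moment, and it pushes the first through zero at nonzero speed.
Once both have sign $s$, they move away from zero forever, with $h_i'=\lambda_cs$ and $w'\to\alpha_cs$.
This describes the curve completely.
\end{proof}

Apply Lemma~\ref{lem.start} to the initial condition $(\tilde W_{cj},(\tilde H_{ji})_{c_i=c})$, and call the resulting sign $S_{cj}$.
We refer to $S$ as \textbf{the code of the initialization}.
Different bits depend on disjoint sets of entries, so $S$ is uniformly distributed when $\tilde H$ and $\tilde W$ have independent centered Gaussian entries.

Next, we compare full-batch Adam with sign descent.
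Part (b) below is a version of the bound on average update size due to Xie and Li~\cite{XL}, and we follow their argument.

\begin{lemma}
\label{lem.adam}
Fix the model, $\beta_1$, $\beta_2$, a horizon $T$ and a bounded set of initial points.
There is a constant $K$ such that each coordinate of full-batch Adam satisfies the following while $\eta k\leq T$.
\begin{itemize}
\item[(a)] $|d_k|\leq K$ and $|g_k|\cdot|d_k-\sign g_k|\leq K(\eta+\varepsilon)$.
\item[(b)] The sum of $|d_k|$ over any $l$ consecutive steps is at most $l+K\log(e/\varepsilon)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $u_k:=(1-\beta_1)\sum_{j\leq k}\beta_1^{k-j}g_j^2$.
Jensen's inequality and $\beta_1\leq\beta_2$ give
\[
\hat m_k^2\leq\frac{u_k}{1-\beta_1^k}\leq\frac{\hat v_k}{1-\beta_2}.
\]
Hence $d_k$ is bounded, the iterates stay in a bounded set, and $|g_k-g_j|=O(\eta|k-j|)$.
Averaging against geometric weights gives $\hat m_k=g_k+O(\eta)$ and $\sqrt{\hat v_k}=|g_k|+O(\eta)$.
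Substituting into $d_k(\sqrt{\hat v_k}+\varepsilon)=\hat m_k$ proves (a).

For (b), set $v_j=0$ for $j\leq0$.
The relation $(1-\beta_2)g_j^2=v_j-\beta_2v_{j-1}$ gives
\[
u_k=v_k+\gamma\sum_{j\geq1}\beta_1^{j-1}(v_k-v_{k-j}),
\qquad
\gamma:=\frac{(1-\beta_1)(\beta_2-\beta_1)}{1-\beta_2}\geq0.
\]
Since $1-x\leq-\log x$, it follows that
\[
(1-\beta_1^k)d_k^2
\leq\frac{u_k}{v_k+\varepsilon^2}
\leq1+\gamma\sum_{j\geq1}\beta_1^{j-1}\log\frac{v_k+\varepsilon^2}{v_{k-j}+\varepsilon^2}.
\]
When we sum over consecutive $k$, the $j$th logarithm telescopes to $O(j\log(e/\varepsilon))$.
Also, $\sum_k\beta_1^kd_k^2=O(1)$.
Now apply $|d_k|\leq(1+d_k^2)/2$.
\end{proof}

Away from the origin, we use the rescaled variables
\[
x_c:=\sqrt p\,w_c,
\qquad
y_i:=\sqrt p\,h_i,
\qquad
\tau:=\sqrt p\,t,
\qquad
\langle x,y\rangle:=\tfrac1px^\top y,
\]
and a dot denotes $d/d\tau$.
Then $E_{ci}=Y_{ci}-\langle x_c,y_i\rangle-b_c$.
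Up to positive factors, the negative gradients of $R$ in $x_c$, $y_i$ and $b_c$ are
\begin{equation}
\label{eq.grad}
\sum_iE_{ci}y_i,
\qquad
z_i:=\sum_cE_{ci}x_c,
\qquad
\sum_iE_{ci}.
\end{equation}

\begin{theorem}
\label{thm.full}
The following holds for almost every $(\tilde H,\tilde W)$.
Let $S$ be its code for full-batch training, put
\[
\kappa:=\frac{n}{\min_cn_c},
\qquad
\delta:=\max\Big\{\Big\|\frac1pSS^\top-I_C\Big\|_{\max},\ \frac1{\sqrt p}\Big\},
\]
and suppose $\kappa^3\delta\log(en)\leq10^{-4}$.
Fix $\beta_1\leq\beta_2$ and any tolerance $\zeta\in(0,n/p]$.
If $\rho$, $(\eta+\varepsilon)/\rho$ and $\eta\log(1/\varepsilon)$ are sufficiently small, then full-batch Adam reaches $R(Z_k)\leq\zeta$, and the first such iterate satisfies
\[
\dist(Z_k,Z_S)\leq32\kappa^2\delta.
\]
\end{theorem}

\begin{proof}
Take any sequence of parameters along which the three small quantities tend to zero.
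It suffices to prove the claim along a subsequence.
Place $Z_k$ at time $t=\eta k$ and interpolate linearly.
By Lemma~\ref{lem.adam}, a subsequence converges locally uniformly to a curve with two properties:
each coordinate is $1$-Lipschitz, and each coordinate moves at unit speed against its partial derivative of $R$ wherever that derivative is nonzero.

We first show that this curve leaves the origin along the line
\begin{equation}
\label{eq.line}
W=tS,\qquad H=tS^\top Y,\qquad b=t1_C.
\end{equation}
Before taking the limit, consider the magnified curves $t\mapsto Z(\rho t)/\rho$.
They are uniformly Lipschitz, and $E\to Y$ on bounded intervals.
Since $(\eta+\varepsilon)/\rho\to0$, Lemma~\ref{lem.adam}(a) shows that their limits solve the systems in Lemma~\ref{lem.start}.
Hence there is $L\geq1$ such that, far along the sequence, each entry of $W$ and $H$ at time $L\rho$ is between $\frac34$ and $\frac54$ times its value in~\eqref{eq.line}.

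As long as these ratios stay in $[\frac12,\frac32]$, we have $E=Y+O(t)$.
For $L\rho\leq t\leq t_1$, with $t_1$ a small constant, each partial derivative then points against~\eqref{eq.line} and has size at least $t/4\geq\rho/4$.
By Lemma~\ref{lem.adam}(a), each step agrees with that of~\eqref{eq.line} up to $o(\eta)$, which keeps the ratios in range.
So the limit curve equals~\eqref{eq.line} on $[0,t_1]$.

From now on we work with the limit curve.
Define $\tau_*>0$ by $\tau_*^2=1-2\kappa\delta$.
On the line, for $0<\tau\leq\tau_*$, we have
\begin{equation}
\label{eq.signal}
E_{c_ii}=1-\tau^2-\frac{\tau}{\sqrt p}\geq(2\kappa-1)\delta,
\qquad
|E_{ci}|\leq2\delta\quad(c\neq c_i).
\end{equation}
Since $\kappa n_c\geq n$ and $\kappa\geq C$, the terms with $c=c_i$ strictly dominate each sum in~\eqref{eq.grad}.
No partial derivative vanishes, and so the curve follows the line until $\tau_*$.
At that time, $\|E_i\|_2\leq3\kappa\delta$ for every $i$.

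We claim that the risk vanishes within a further time $\theta:=30\kappa^2\delta$.
On $[\tau_*,\tau_*+\theta]$, the entries of $x_c$ and $y_i$ are within $31\kappa^2\delta$ of those of $s_c$ and $s_{c_i}$.
Therefore $\langle z_i,z_i\rangle\geq\frac12\|E_i\|_2^2$ and $\|z_i\|_{\max}\leq2\sqrt C\|E_i\|_2$, which together give $\frac1p\|z_i\|_1\geq\|E_i\|_2/(4\sqrt C)$.
Let $\mathcal E$ and $m$ denote the root mean square and the mean of the numbers $\|E_i\|_2$.
No coordinate moves uphill, so keeping only the contribution of the features yields
\begin{equation}
\label{eq.descent}
\mathcal E\dot{\mathcal E}\leq-\frac1n\sum_i\frac{\|z_i\|_1}{p}\leq-\frac{m}{4\sqrt C}.
\end{equation}

The bound $\mathcal E/m\leq\sqrt n$ would cost a power of $n$, so we show that residuals within a class stay together.
For $i,l$ in the same class, put $F:=E_i-E_l$.
Then
\[
F^\top\dot F=-\sum_cF_c\langle\dot x_c,y_i-y_l\rangle-\langle z_i-z_l,\dot y_i-\dot y_l\rangle.
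\]
The last inner product is nonnegative, because $\dot y_{ij}\in[-1,1]$ equals $\sign z_{ij}$ whenever $z_{ij}\neq0$.
Also, $\|y_i-y_l\|_{\max}\leq2(\tau-\tau_*)$ and $F(\tau_*)=0$.
Thus $\|F\|_2\leq a:=\sqrt C\theta^2$.

Each class contains an example with $\|E_i\|_2\leq\kappa m$, and so $\mathcal E^2\leq m(\kappa m+a)$.
This implies $\mathcal E/m\leq\sqrt\kappa+\min\{\sqrt n,a/\mathcal E\}$.
By~\eqref{eq.descent}, the time for which $\mathcal E$ remains positive in this interval is at most
\begin{align*}
4\sqrt C\int_0^{3\kappa\delta}\Big(\sqrt\kappa+\min\Big\{\sqrt n,\frac au\Big\}\Big)du
&\leq4\sqrt\kappa\,\big(6\kappa^{3/2}\delta+a\log(en)\big)\\
&\leq24\kappa^2\delta+3600\kappa^5\delta^2\log(en)<\theta.
\end{align*}
This proves the claim.

By~\eqref{eq.signal}, the risk exceeds $4n/p$ on $[0,\tau_*]$.
Far along the subsequence, the first iterate with risk at most $\zeta$ therefore occurs in $[\tau_*,\tau_*+\theta]$.
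On this interval, the limit curve is within $31\kappa^2\delta$ of $Z_S$.
\end{proof}

For Gaussian initialization, Hoeffding's inequality gives $\delta\leq\sqrt{2\log(C^2/\xi)/p}$ with probability at least $1-\xi$.
The required width is thus polynomial in $\kappa$ and $\log n$.
In particular, there may be far more examples than feature dimensions.
The order $p^{-1/2}$ cannot be improved, since an interpolating point within distance $\Delta\leq1$ of $Z_S$ forces $|\langle s_1,s_2\rangle|=O(\Delta)$.

\section{The effect of minibatches}

With minibatches, the second moment of $g_k$ includes the sampling variance.
The analog of gradient flow is the \textit{Adam flow} (compare~\cite{BH,BB}), given entrywise by
\begin{equation}
\label{eq.flow}
Z'=-\frac{G(Z)}{\sqrt{Q(Z)}+\varepsilon},
\qquad
G:=\sum_i\omega_i\nabla\ell_i,
\qquad
Q:=G^2+\sum_i\nu_i(\omega_i\nabla\ell_i)^2.
\end{equation}
Here $G$ and $Q$ are the first two moments of the minibatch gradient.
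The vector field is locally Lipschitz and has entries in $[-1,1]$, so solutions are unique and global.
A standard averaging argument relates them to the algorithm.

\begin{lemma}
\label{lem.flow}
Fix $Z_0$, $\varepsilon$, $\beta_1$ and $T$.
If $\beta_2\to1$ and $\eta/(1-\beta_2)\to0$, then $\max_{\eta k\leq T}\dist(Z_k,Z(\eta k))\to0$ in probability.
\end{lemma}

\begin{proof}
After modifying the $\nabla\ell_i$ outside a large ball, we may assume they are bounded and Lipschitz.
Each step then has size $O(\eta)$.
The weights that define $\hat v_k$ have mean lag at most $1/(1-\beta_2)$, and none exceeds $1-\beta_2+1/k$.
Since the $g_j^2-Q(Z_{j-1})$ are bounded martingale differences,
\[
\mathbb E|\hat v_k-Q(Z_{k-1})|=O\Big(\frac{\eta}{1-\beta_2}+\sqrt{1-\beta_2+1/k}\Big).
\]
In the partial sums of $\eta d_k$, we may therefore replace the denominator by $\sqrt{Q(Z_{k-1})}+\varepsilon$ at an expected total cost of $o(1)$.
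The new denominator changes by $O(\eta)$ per step.
We have $\hat m_k-m_k=O(\beta_1^k)$ and $m_k=g_k-\frac{\beta_1}{1-\beta_1}(m_k-m_{k-1})$, so summation by parts replaces $\hat m_k$ by $g_k$ at cost $O(\eta)$.
By Doob's inequality, replacing $g_k$ by $G(Z_{k-1})$ costs $O(\sqrt\eta)$ in expectation.
What remains is Euler's scheme for~\eqref{eq.flow}, and Gr\"onwall's inequality applies.
\end{proof}

The new difficulty is that classes now travel at different speeds.
Adam keeps normalizing the tiny gradient of a class that has already been fitted, so that class could drift a long way while the others catch up.
We rule this out with a Lyapunov function whose decrease pays for such motion.

\begin{theorem}
\label{thm.mini}
Fix class sizes $n_c$, rates $q_c\in(0,1)$ and weights $\omega_c>0$.
There is a constant $K$ such that the following holds for every $p$ and almost every $(\tilde H,\tilde W)$.
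Let $S$ be its code, and suppose
\[
\delta:=\frac1{\sqrt p}+\sum_{s\in\{\pm1\}^C}\Big|\frac{|\{j:Se_j=s\}|}{p}-2^{-C}\Big|\leq\frac1K.
\]
If $\rho$ and $\varepsilon/\rho$ are sufficiently small, then the Adam flow converges from $Z_0$ to a point $Z_\infty$ with
\[
R(Z_\infty)=0,
\qquad
\dist(Z_\infty,Z_S)\leq K\delta.
\]
\end{theorem}

\begin{proof}
Implied constants depend only on the sizes, rates and weights.
Put $\tilde\varepsilon:=\sqrt p\,\varepsilon$.
In rescaled variables, the flow satisfies
\[
\dot x_{cj}=\Psi\big((\omega_iE_{ci}y_{ij})_i\big),
\qquad
\dot y_{ij}=\frac{\lambda_iz_{ij}}{|z_{ij}|+\lambda_i\tilde\varepsilon/\omega_i},
\qquad
|\dot b_c|\leq\frac1{\sqrt p},
\]
where
\[
\Psi(\xi):=\frac{\sum_i\xi_i}{\sqrt{(\sum_i\xi_i)^2+\sum_i\nu_i\xi_i^2}+\tilde\varepsilon}.
\]
Every $\nu_i$ is positive, so the square root is a norm on $\mathbb{R}^n$.
Thus, uniformly in $\tilde\varepsilon$,
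\begin{equation}
\label{eq.lip}
|\Psi(\xi)-\Psi(\xi^*)|\lesssim\|\xi-\xi^*\|_2/\|\xi^*\|_2.
\end{equation}

We compare the flow with the path $x_c=a_cs_c$, $y_i=f_{c_i}s_{c_i}$, where
\[
T_c:=(\alpha_c\lambda_c)^{-1/2},
\qquad
a_c(\tau):=\alpha_c\min\{\tau,T_c\},
\qquad
f_c(\tau):=\lambda_c\min\{\tau,T_c\}.
\]
Taking $b=0$, this path arrives at $Z_S$ at time $T:=\max_cT_c$.
Write $r_c:=1-a_cf_c=\max\{1-\tau^2/T_c^2,0\}$, and let $\Delta(\tau)$ be the largest deviation of an entry of $x$ or $y$ from the path.

As $\rho$ and $\varepsilon/\rho$ tend to zero, the magnified curves $Z(\rho t)/\rho$ again converge to the solutions in Lemma~\ref{lem.start}.
Hence there is $L$, independent of $\rho$ and $\varepsilon$, such that $\Delta(\tau_0)\leq\delta\tau_0$ at $\tau_0:=\sqrt pL\rho$.
We may assume that $\tau_0$ is as small as we like and that $\tilde\varepsilon\leq\min\{\delta\tau_0,\delta^2\}$.
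Define
\[
\Lambda(\tau):=\delta+\max_{\tau_0\leq\sigma\leq\tau}\Delta(\sigma)/\sigma.
\]
Our goal is $\Lambda(T)\lesssim\delta$.
By continuity, we may prove this under the assumption that $\Lambda$ is below a small constant.
For $\tau_0\leq\tau\leq T$, we then have
\begin{equation}
\label{eq.resid}
E_{ci}=Y_{ci}r_c+O(\tau\Lambda),
\qquad
z_{ij}=r_{c_i}a_{c_i}S_{c_ij}+O(\tau\Lambda).
\end{equation}

\medskip\noindent
\textit{Step 1: Small times.}
While every $r_c\geq\frac12$, equation~\eqref{eq.resid} gives $\dot y_{ij}=\lambda_iS_{c_ij}+O(\delta)$, so $y$ deviates from the path by $O(\delta\tau)$.
Then \eqref{eq.lip} and \eqref{eq.resid} give $\dot x_{cj}=\alpha_cS_{cj}+O(\delta+\tau\Lambda)$.
Integration yields $\Lambda\lesssim\delta+\tau\Lambda$.
Hence $\Lambda(\tau_1)\lesssim\delta$ for a small constant $\tau_1>0$.
From now on $\tau\geq\tau_1$, so that $a_c,f_c\asymp1$.

\medskip\noindent
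\textit{Step 2: The classifier acts on each class separately.}
Put
\[
A_{ck}:=\omega_kf_k\sum_{i:c_i=k}E_{ci},
\qquad
V_c:=\sum_i\nu_i(\omega_if_{c_i}E_{ci})^2,
\qquad
\psi_c(u):=\frac{u}{\sqrt{u^2+V_c}+\tilde\varepsilon},
\]
and let $D_c:=\sqrt{V_c}+\tilde\varepsilon$.
Since $y_{ij}=f_{c_i}S_{c_ij}(1+O(\Lambda))$, inequality~\eqref{eq.lip} gives
\begin{equation}
\label{eq.row}
\dot x_{cj}=\psi_c\Big(\sum_kA_{ck}S_{kj}\Big)+O(\Lambda),
\end{equation}
no matter how small the residuals are.
On the interval $|u|\leq\sum_k|A_{ck}|\lesssim\sqrt{V_c}$, differentiation shows that $\psi_c'(u)\asymp1/D_c$.

Multiply~\eqref{eq.row} by $S_{kj}$ and average over $j$.
At cost $O(\delta)$, we may average over all of $\{\pm1\}^C$ instead.
Pair each sign vector with the one that differs from it in position $k$.
The mean value theorem then gives $\langle\dot x_c,s_k\rangle=\gamma_{ck}A_{ck}/D_c+O(\Lambda)$ for some positive $\gamma_{ck}\asymp1$.
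Therefore,
\begin{equation}
\label{eq.Edot}
\dot E_{ci}=-f_k\gamma_{ck}\frac{A_{ck}}{D_c}-\langle x_c,\dot y_i\rangle+O(\Lambda)
\qquad(c_i=k).
\end{equation}

\medskip\noindent
\textit{Step 3: Velocity bounds.}
Fix a large constant $K_0$.
Call class $c$ \textit{active} while $r_c>K_0\Lambda$, and \textit{finished} afterwards.
Since $r_c$ is nonincreasing and $\Lambda$ is nondecreasing, each class changes status at most once.
Let $E^k$ consist of the columns of $E$ in class $k$, and put
\[
\phi_k:=\frac{\|E^k\|_F}{\|E^k\|_F+\tilde\varepsilon},
\qquad
\Omega:=\sum_{k\text{ finished}}\phi_k+\sum_{k\text{ active}}\ \sum_{c\neq k}\frac{|A_{ck}|}{D_c}.
\]
We always have $|A_{ck}|/D_c\lesssim\phi_k$.
Thus $|A_{ck}|/D_c\lesssim\Omega$ unless $c=k$ is active.

If $c$ is finished and $c_i=c$, then \eqref{eq.row} and the equation for $\dot y$ give
\begin{equation}
\label{eq.finished}
|\dot x_{cj}|+|\dot y_{ij}|\lesssim\Lambda+\Omega.
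\end{equation}
Suppose instead that $c$ is active and $c_i=c$.
By \eqref{eq.resid} and the choice of $K_0$, we have $S_{cj}z_{ij}\asymp r_c\geq\delta$ and $A_{cc}\asymp r_c$.
Moreover, $V_c=\nu_cA_{cc}^2/n_c+O(\Lambda^2)$, because row $c$ of $E$ has variance $O(\Lambda^2)$ within class $c$ and entries $O(\Lambda)$ elsewhere.
Hence $\psi_c(A_{cc})=\alpha_c+O(\delta+\Lambda^2/r_c^2)$, and
\begin{equation}
\label{eq.active}
|\dot x_{cj}-\alpha_cS_{cj}|\lesssim\Lambda+\Omega+\frac{\Lambda^2}{r_c^2},
\qquad
|\dot y_{ij}-\lambda_cS_{cj}|\lesssim\delta.
\end{equation}

\medskip\noindent
\textit{Step 4: A Lyapunov function.}
Consider an interval $[\sigma,\tau)$ on which no class changes status, and define
\[
\Phi:=\sum_{k\text{ finished}}\|E^k\|_F+\sum_{k\text{ active}}\ \sum_{c\neq k}\Big|\sum_{i:c_i=k}E_{ci}\Big|.
\]
We claim that, for some constant $\gamma>0$ and almost every time,
\begin{equation}
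\label{eq.lyapunov}
\dot\Phi\leq-\gamma\Omega+O(\Lambda).
\end{equation}
For active $k$ and $c\neq k=c_i$, estimate~\eqref{eq.active} gives $\langle x_c,\dot y_i\rangle=O(\Lambda)$.
So \eqref{eq.Edot} supplies the corresponding term of~\eqref{eq.lyapunov}.

For finished $k$, multiply \eqref{eq.Edot} by $E_{ci}$, and sum over $c$ and over $i$ in class $k$.
The terms containing $A_{ck}$ sum to a nonpositive quantity, leaving
\[
\|E^k\|_F\,\frac{d}{d\tau}\|E^k\|_F\leq-\sum_{i:c_i=k}\langle z_i,\dot y_i\rangle+O(\Lambda\|E^k\|_F).
\]
The $x_c$ have bounded entries and Gram matrix $\diag(a_c^2)+O(\Lambda)$.
As in Theorem~\ref{thm.full}, it follows that $\frac1p\|z_i\|_1\gtrsim\|E_i\|_2$.
Apply Jensen's inequality to the convex function $u^2/(u+\tilde\varepsilon)$, using the largest column of $E^k$, to get
\begin{equation}
\label{eq.column}
\sum_{i:c_i=k}\langle z_i,\dot y_i\rangle\gtrsim\|E^k\|_F\,\phi_k.
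\end{equation}
This proves~\eqref{eq.lyapunov}.

By \eqref{eq.resid}, $\Phi(\sigma)\lesssim\Lambda(\sigma)$, and so $\int_\sigma^\tau\Omega\lesssim\Lambda(\sigma)+\int_\sigma^\tau\Lambda$.
For a finished class, the comparison path moves only $O(r_c(\sigma))=O(\Lambda(\sigma))$ after time $\sigma$.
Integrating \eqref{eq.finished} and \eqref{eq.active} therefore gives
\[
\Lambda(\tau)\lesssim\Lambda(\sigma)+\int_\sigma^\tau\Big(1+\sum_{c\text{ active}}\frac{\Lambda}{r_c^2}\Big)\Lambda.
\]
For active $c$, we have $-\dot r_c\gtrsim1$, and so $\int_\sigma^\tau\Lambda/r_c^2\lesssim\Lambda(\tau)/r_c(\tau)\leq1/K_0$.
Gr\"onwall's inequality now yields $\Lambda(\tau)\lesssim\Lambda(\sigma)$.
At most $C+1$ such intervals cover $[\tau_1,T)$, and so $\Lambda(T)\lesssim\delta$.

\medskip\noindent
\textit{Step 5: Convergence.}
At time $T$, we are within $O(\delta)$ of $Z_S$, and $\mathcal E:=(\sum_i\omega_i\|E_i\|_2^2)^{1/2}\lesssim\delta$.
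Every coordinate of the flow descends $\mathcal E$.
While we stay in a small fixed neighborhood of $Z_S$, estimate~\eqref{eq.column} gives
\[
-\dot{\mathcal E}\gtrsim\phi:=\frac{\mathcal E}{\mathcal E+\tilde\varepsilon}.
\]
In that neighborhood, $|\dot x_{cj}|+|\dot y_{ij}|\lesssim\phi$ and $|\dot b_c|\lesssim p^{-1/2}\mathcal E/(\mathcal E+\varepsilon)\leq\phi$.
The remaining trajectory thus has length $O(\mathcal E(T))=O(\delta)$, so it never leaves the neighborhood.
It converges, and the same differential inequality forces $\mathcal E\to0$.
\end{proof}

For Gaussian initialization, $\mathbb E\delta\leq(1+2^{C/2})/\sqrt p$, so the error is again of order $p^{-1/2}$.
By Lemma~\ref{lem.flow}, the iterates of minibatch Adam come arbitrarily close to $Z_\infty$ with probability tending to one.

The proof also explains why the effective size appears.
All examples in a class push an entry of $w_c$ in the same direction.
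Gradient descent adds these $n_c$ contributions.
Adam divides their sum by its root mean square, so it only registers how reliably the class shows up in a batch.
The resulting speeds of the classifier and the features are $\alpha_c$ and $\lambda_c$, and their ratio is $\sqrt{N_c}$.

\section{Discussion}

We showed that, in the wide unconstrained features model, Adam converts a small initialization into a binary code.
Variability collapses, and the class means form a regular simplex to the extent that the effective sizes~\eqref{eq.size} agree.
No weight decay is involved.
Even when the effective sizes agree, the classifier retains a common component that carries a fraction $1/C$ of its squared norm.
Thus a nonzero row sum, the diagnostic used in~\cite{ZCML}, is compatible with (NC1), (NC2), (NC4) and the centered form of (NC3).

Our results do not cover every regime.
Theorem~\ref{thm.full} stops at an arbitrarily small tolerance, and it says nothing about oscillations that a constant step size may cause afterwards.
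Theorem~\ref{thm.mini} concerns the limit of small steps and $\beta_2$ near one, and its constant depends on the class sizes.
Several questions remain.
What does Adam select when $p$ is comparable to $C$, or when some class is so rare that $n_c/n\ll p^{-1/2}$?
What happens when $\rho\ll\varepsilon$, so that the first stage of training resembles gradient descent?
Is there an effective class size for cross-entropy?
Finally, free features describe an embedding table exactly, but Adam depends on how the features are parameterized.
For which deep architectures does~\eqref{eq.size} predict the learned geometry?

\end{document}
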